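\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{booktabs}
\usepackage{hyperref}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Env}{F_{\textsc{lg}}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Time Spent at Zero: The Memory Frontier\\ for Complex Synapses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How strongly can a synapse with $M$ hidden states remember an update of age $t$?
Lahiri and Ganguli posed this question in 2013 and proposed an envelope that decays
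like $M/t$. We determine the answer, up to absolute constants, for all $M\ge2$ and
$t\ge1$. It is
\[
 \min\Bigl\{\,t^{-1/4},\ \sqrt{\log(2+M^2/t)/t},\ (M/t^2)^{1/3},\ M^{3/2}/t\,\Bigr\}.
\]
The proposed envelope is therefore unattainable at intermediate ages, and at late ages
it is exceeded by a factor of order $\sqrt M$. The optimal late-age synapse resembles
signed-zero quantization: it learns only while its weight is zero, and it stores what
it learns in the time at which it leaves zero.
\end{abstract}

\section{Introduction}\label{sec:intro}

A weight of bounded precision must overwrite old information in order to accept new
information. A \emph{complex synapse} slows this loss by keeping many hidden states
behind each visible weight \cite{cascade,bennafusi}. Lahiri and Ganguli \cite{lg}
asked for the limit of this strategy: among all Markov synapses with $M$ states, what
is the largest signal that a memory of age $t$ can have? This function of $M$ and $t$
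is the \emph{memory frontier}.

We find the frontier up to absolute constants. The upper bounds hold for every
transition graph, with no assumption of reversibility or of monotone forgetting. Two
explicit constructions supply the matching lower bounds.

\subsection{Motivation: why the zero states matter}\label{sec:motivation}

Uhlmann's Signed-Zero Ternary quantizer \cite{szt} has two code words, $0^-$ and
$0^+$, that both decode to zero. An update too small to change the weight can still
move it from one code word to the other. The paper assesses this design partly through
the first-passage time out of the zero region, or \emph{dead zone}.

We use a similar passage time as a storage medium. With $m$ zero states in place of two, a
single update changes the expected time of departure from the dead zone by an amount
of order $m$. If the rest of the synapse is a clock that returns it to the dead zone
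periodically, then this change becomes a phase shift. The shift survives while the zero
states are reused on later cycles. The gains of the dead zone and of the clock then
\emph{multiply}, although their state counts only \emph{add}. We share the idea of distinct
states that decode to the same weight with \cite{szt}, but use none of its analytical claims.

\subsection{Related work}\label{sec:related}

Lahiri and Ganguli \cite{lg} proved that the normalized memory curve starts at or below
$1$ and has area at most $M-1$. From these constraints they derived the envelope
\begin{equation}\label{eq:lg}
 \Env(M,t)~=~
 \begin{cases} e^{-t/(M-1)}, & t\le M-1,\\ (M-1)/(et), & t\ge M-1.\end{cases}
\end{equation}
Their numerically optimized models fell short of it, which left the true frontier open.
Reviews quote \eqref{eq:lg} as a bound on all Markov synapses, together with the
consequence that $N$ synapses have memory lifetime $O(M\sqrt N)$
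\cite[Sec.~3.7]{fusi}; see also \cite{zenke}. A recent preprint \cite{recall} gives a
machine-checked proof of \eqref{eq:lg} for memory curves that are \emph{nonnegative}
combinations of decaying exponentials. It also proves an information inequality that
yields the general bound $O(\sqrt{\log M/t})$. Our results show that some hypothesis on
the shape of the curve is necessary for \eqref{eq:lg}.

On the constructive side, serial chains with hard bounds \cite{fusiabbott,lg} attain
order $\min\{t^{-1/2},M/t\}$, and the model of Benna and Fusi \cite{bennafusi} decays
approximately like $t^{-1/2}$. The frontier exceeds $\min\{t^{-1/2},M/t\}$ by an
unbounded factor both when $1\ll t\ll M^2$ and when $t\gg M^2\gg1$.

Several of our tools have precedents. Lemma~\ref{lem:cut} is the ordering argument
behind the area bound of \cite{lg}, and is related to the weight lemma for regular
branching programs \cite{brry}. The exponent $1/3$ appears in the work of Braverman,
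Garg and Zamir on the coin problem \cite{bgz}. Bounding martingale variation by entropy
is standard; see \cite{neyman}. Lemma~\ref{lem:speed} quantifies the monotonicity of
temporal Fisher information shown by Ito and Dechant \cite{ito}. It can be viewed as a
norm counterpart of the eigenvalue bound of Dmitriev and Dynkin \cite{dd}. Our clocks
are Erlang chains, which are the least variable for their size \cite{aldous}, and delay
lines are a familiar form of memory \cite{ghs}.

Section~\ref{sec:model} defines the model and the constructions.
Section~\ref{sec:results} states the results, and Section~\ref{sec:discussion} explains
what they mean for memory lifetime. Complete proofs are in the appendices.

\paragraph{Scope of analysis.}
We work in the continuous-time model of \cite{lg}, with time measured in units of the
mean interval between updates. Potentiation and depression are equally likely, except
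in Section~\ref{sec:unbalanced}. As in \cite{lg}, the synapse may be chosen to suit the
age $t$. Logarithms are natural. The letters $c$ and $C$ denote positive absolute
constants that may change between occurrences, and $\asymp$ denotes equality up to such
constants.

\section{Markov Synapses and the Signed-Zero Resonator (SZR)}\label{sec:model}

\subsection{The memory frontier}

A \emph{synapse} consists of a finite state set, two stochastic matrices $P_+$ and
$P_-$, and a weight $w_i\in[-1,1]$ for each state $i$. Updates arrive as a Poisson
process of rate $1$. Each has an independent uniform sign $\xi$ and moves the state
according to $P_\xi$. Put
\begin{equation}
 P=\tfrac12(P_++P_-),\qquad Q=P-I,\qquad H_t=e^{tQ},\qquad
 \nu=\tfrac12\,\mu(P_+-P_-),
\end{equation}
where the row vector $\mu$ is the stationary distribution of $P$.

Apply a tagged update of sign $\xi$ to a stationary synapse at time $0$, and let $S_t$
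be the state at time $t$. The \emph{memory curve} is
\begin{equation}
 h(t)~=~\E[\xi\,w_{S_t}]~=~\nu H_t w .
\end{equation}
For $N$ independent synapses with weights $\pm1$, the signal-to-noise ratio of
\cite{lg} is $\sqrt N\,h(t)$.

\begin{definition}[Frontier]
$F(M,t)$ is the supremum of $h(t)$ over all synapses with at most $M$ states.
\end{definition}

For given $P_\pm$ the best value of $h(t)$ is $\norm{\nu H_t}_1$, and weights $\pm1$
attain it. Binary, ternary and graded weights therefore have the same frontier.

\subsection{Formal definition of the resonator}

\begin{definition}[SZR]\label{def:szr}
Let $m\ge2$ and $0<q\le1$. The resonator has $m$ \emph{zero states}
$z_0,\dots,z_{m-1}$, all of weight $0$, and $m$ \emph{active states}
$y_0,\dots,y_{m-1}$, each of weight $+1$ or $-1$. An update of sign $\xi$ acts by
\begin{equation}
 z_j\to z_{j+\xi},\qquad\quad
 y_l\to\begin{cases} y_{l+1}&\text{with probability }q,\\
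                     y_l&\text{otherwise,}\end{cases}
\end{equation}
with the conventions $z_{-1}=z_0$, $z_m=y_0$ and $y_m=z_0$.
\end{definition}

For $m=2$ the zero states play the roles of $0^-$ and $0^+$. The sign of an update
matters only when the current weight is zero.

\subsection{Parameter selection for the SZR}\label{sec:parameters}

A passage through the dead zone has mean duration $\tau=m(m+1)$, and a full cycle has
mean duration $\Theta=\tau+m/q$. We parametrize the resonator by the fraction of time
spent at zero:
\begin{equation}\label{eq:eps}
 \eps=\frac{\tau}{\Theta}\in(0,\tfrac12],
 \qquad\text{equivalently}\qquad q=\frac{\eps}{(1-\eps)(m+1)} .
\end{equation}

The following informal count guides the choice of $\eps$; it is not used in the proofs.
With probability $\eps$, the tagged update finds the synapse at zero. It then shifts
the phase by about $m/\Theta\approx\eps/m$, giving a signal of order $\eps^2/m$. Each
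cycle adds phase variance of order $\eps^2$ in the dead zone and $1/m$ in the clock.
For $\eps\ge m^{-1/2}$ the signal should therefore last for $\eps^{-2}$ cycles, which
is a time of order $m^2/\eps^3$. For a target age $t$ we take
\begin{equation}\label{eq:choice}
 \eps~=~\max\bigl\{m^{-1/2},\ (2m^2/t)^{1/3}\bigr\}.
\end{equation}

\subsection{A block register for early ages}

When states are plentiful, it is better to empty the hidden accumulator into a shift
register.

\begin{definition}[Block register]\label{def:register}
Let $K\ge1$ be an integer with $2K^2\le t$, and put $q=K^2/t$ and
$m=\lceil\sqrt{2t/K}\,\rceil$. A state consists of an accumulator
$a\in\{-m,\dots,m\}$, a phase $p\in\{0,\dots,K-1\}$ and a word $b\in\{\pm1\}^K$. Its
weight is $b_K$. Each update is declared a \emph{tick} with probability $q$,
independently of its sign $\xi$.
\begin{itemize}
\item A non-tick replaces $a$ by $a+\xi$ if $|a|<m$, and otherwise does nothing.
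\item A tick increases $p$ by one modulo $K$. If $p$ returns to $0$, a \emph{shift}
 occurs: draw $\beta\in\{\pm1\}$ with mean $a/m$, replace $b$ by
 $(\beta,b_1,\dots,b_{K-1})$, and reset $a$ to $0$.
\end{itemize}
\end{definition}

\subsection{Implementation note: slowing down costs no states}\label{sec:slow}

For $0<\eta\le1$, replacing $P_\pm$ by $I+\eta(P_\pm-I)$ multiplies both $Q$ and $\nu$
by $\eta$. The memory curve of this \emph{slowed} synapse is $\eta\,h(\eta t)$. Hence
\begin{equation}\label{eq:slow}
 t\,F(M,t)\ \text{ is nondecreasing in } t .
\end{equation}
Stochastic matrices contract the $\ell_1$ norm of row vectors, so $\norm{\nu H_t}_1$
and $F(M,t)$ are nonincreasing in $t$.

\section{Analytical Determination of the Frontier}\label{sec:results}

\begin{assumption}[Ergodicity]\label{ass:ergodic}
The matrix $P$ has a single closed class. That class is closed under both $P_+$ and
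$P_-$, so deleting the other states does not change $h$. In the upper bounds we may
therefore take $P$ to be irreducible and $\mu$ to be positive.
\end{assumption}

\begin{theorem}[Memory frontier]\label{thm:main}
For all $M\ge2$ and $t\ge1$,
\begin{equation}\label{eq:main}
 \boxed{~F(M,t)~\asymp~\min\left\{\frac1{t^{1/4}},\
 \sqrt{\frac{\log(2+M^2/t)}{t}},\ \frac{M^{1/3}}{t^{2/3}},\
 \frac{M^{3/2}}{t}\right\}.~}
\end{equation}
\end{theorem}

Table~\ref{tab:regimes} lists the four regimes. The next three subsections give the
component bounds, and Appendix~\ref{app:assembly} combines them.

\begin{table}[t]
\centering
\caption{The four regimes. Boundaries are given up to constant factors.}
\label{tab:regimes}
\begin{tabular}{@{}lll@{}}
\toprule
{\bf Age} & {\bf Order of $F(M,t)$} & {\bf Attained by}\\ \midrule
$1\le t\le\log^2M$ & $t^{-1/4}$ & block register\\
$\log^2M\le t\le M^2$ & $\sqrt{\log(2+M^2/t)/t}$ & block register\\
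$M^2\le t\le M^{7/2}$ & $M^{1/3}t^{-2/3}$ & SZR\\
$t\ge M^{7/2}$ & $M^{3/2}/t$ & slowed SZR\\ \bottomrule
\end{tabular}
\end{table}

\subsection{Limits at early and intermediate ages}

\begin{theorem}[Three upper bounds]\label{thm:early}
Every synapse with at most $M$ states satisfies, for $t\ge1$,
\begin{align}
 \norm{\nu H_t}_1&~\le~t^{-1/4},\label{eq:u1}\\
 \norm{\nu H_t}_1&~\le~\bigl(10+4\sqrt{\log(1+M^2/t)}\,\bigr)\,t^{-1/2},\label{eq:u2}\\
 \norm{\nu H_t}_1&~\le~10\,M^{1/3}t^{-2/3}.\label{eq:u3}
\end{align}
\end{theorem}

\begin{proof}[Sketch (full proof in Appendix~\ref{app:early})]
The first bound is Bessel's inequality. For the others, the conditional probability of
each final state is a martingale with at most $M$ values at each step. We split its
evolution over $L$ steps into $ML$ elementary spreads. Lemma~\ref{lem:nested} shows
that their total size is only of order $(ML)^{1/3}$. Treating the small values of the
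martingale separately, by a truncated entropy, gives \eqref{eq:u2}.
\end{proof}

\subsection{The limit at late ages}

\begin{theorem}[Late-age bound]\label{thm:late}
Every synapse with at most $M$ states satisfies, for $t>0$,
\begin{equation}
 \norm{\nu H_t}_1~\le~34\,M^{3/2}/t .
\end{equation}
\end{theorem}

\begin{proof}[Sketch (full proof in Appendix~\ref{app:late})]
The signal is bounded by a sum of currents across $M-1$ cuts. At time $t$, the law of
an $M$-state chain moves at speed at most $M/t$ (Lemma~\ref{lem:speed}). This lets us
replace the currents by finite differences on a grid of $n$ times, with total error
$O(M^3/n)$. By Lemma~\ref{lem:nested} the finite differences total $O(Mn^{1/3})$.
Take $n\approx M^{3/2}$.
\end{proof}

\subsection{Performance of the two constructions}

\begin{theorem}[Resonator gain]\label{thm:szr}
There is an absolute constant $\eps_0>0$ with the following property. If
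$m^{-1/2}\le\eps\le\eps_0$ and $t\ge2m^2/\eps^3$, then the SZR with parameters
$(m,\eps)$, suitably slowed and with suitable signs on its active states, has
\begin{equation}
 h(t)~\ge~\frac{c\,m}{\eps\,t}.
\end{equation}
\end{theorem}

\begin{proof}[Sketch (full proof in Appendix~\ref{app:szr})]
Rouch\'e's theorem gives an eigenvalue of $Q$ within $O(\eps^2/\Theta)$ of
$2\pi\ii/\Theta$. Its eigenvector $g$ is bounded and satisfies
$|\nu g|\ge\eps^2/(3m)$. An average over one period shows that little is lost by
setting the weights of the zero states to zero.
\end{proof}

\begin{proposition}[Register gain]\label{prop:register}
The block register has at most $5\cdot3^K\sqrt t$ states and satisfies
$h(t)\ge c\sqrt{K/t}$.
\end{proposition}

The proof is in Appendix~\ref{app:register}.

\subsection{Consequences for the envelope and for lifetime}

Comparing \eqref{eq:main} with \eqref{eq:lg} gives the following.

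\begin{corollary}[Comparison with the envelope]\label{cor:envelope}
At $t=M$ we have $F/\Env\asymp\sqrt{\log M/M}$. For $t\ge M^2$ we have
\begin{equation}
 F(M,t)/\Env(M,t)~\asymp~\min\bigl\{(t/M^2)^{1/3},\ \sqrt M\,\bigr\}.
\end{equation}
In particular, no constant multiple of $\Env$ bounds all binary-weight synapses.
\end{corollary}

\begin{corollary}[Oldest detectable memory]\label{cor:lifetime}
Let $t_*(M,N)=\sup\{t:\sqrt N\,F(M,t)\ge1\}$. For $M\ge2$ and $N\ge8$,
\begin{equation}\label{eq:lifetime}
 t_*(M,N)~\asymp~\min\bigl\{N^2,\ N\log(2+M^2/N),\ M^{1/2}N^{3/4},\
 M^{3/2}N^{1/2}\bigr\}.
\end{equation}
For $N\ge M^4$ this is of order $M^{3/2}\sqrt N$.
\end{corollary}

\section{Discussion}\label{sec:discussion}

\subsection{Oscillating vs.\ monotone forgetting}\label{sec:oscillation}

Our results are consistent with the area bound of \cite{lg}. The signal of the
resonator is carried by an oscillating mode, and a bound on signed area does not bound
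such a curve pointwise. Appendix~\ref{app:tools} shows, by the argument of \cite{lg},
that every synapse satisfies
\begin{equation}\label{eq:area}
 \Bigl|\int_0^t h(s)\,ds\Bigr|~\le~2(M-1)\qquad\text{for all }t .
\end{equation}
So the \emph{first} age at which $\sqrt N\,h$ drops below $1$ is indeed $O(M\sqrt N)$.
Corollary~\ref{cor:lifetime} concerns the \emph{last} age at which it is at least $1$.

An observer can use the oscillating signal without knowing the age of the memory. Take
$m\ge\eps_0^{-2}$, $\eps=m^{-1/2}$ and $t\ge m^{7/2}$, and slow the resonator by
$\eta=m^{7/2}/t$. Give two populations the graded weights
$\frac12\operatorname{Re}g$ and $\frac12\operatorname{Im}g$, where $(\lambda,g)$ is the
eigenpair of Lemma~\ref{lem:eigen}. By that lemma their memory curves satisfy
\begin{equation}
 \sqrt{h_1(s)^2+h_2(s)^2}~=~\tfrac12\,\eta\,|\nu g|\,e^{\eta s\operatorname{Re}\lambda}
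 ~\ge~c\,m^{3/2}/t\qquad\text{for every }s\in[0,t].
\end{equation}

\subsection{Unbalanced updates}\label{sec:unbalanced}

If potentiation has probability $f\in(0,1)$, the model of \cite{lg} has
$P=fP_++(1-f)P_-$ and $\nu=2f(1-f)\mu(P_+-P_-)$. Theorem~\ref{thm:main} still holds,
with a lower constant that depends on $f$.

For the upper bounds, inequality \eqref{eq:basic} below holds with an extra factor
$2$. Bessel's inequality applies to the centered signs, whose variance is at most $1$.
The proofs use nothing else about $\nu$.

For the lower bound, put $a=\min\{f,1-f\}$ and start from a balanced synapse. Replace
its matrices by $I+\frac af(P_+-I)$ and $I+\frac a{1-f}(P_--I)$. Since
$\mu(P_\pm-I)=\pm\nu$ in the balanced case, the new generator is $2aQ$ and the new
signal vector is $2a\nu$. The unbalanced frontier is thus at least
$2aF(M,2at)\ge2aF(M,t)$.

\subsection{Remaining questions}

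We have not optimized constants, and we do not know the smallest $M$ for which
\eqref{eq:lg} fails. The bound \eqref{eq:u1} and Theorem~\ref{thm:late} both use Poisson
timing, so measuring age by the exact number of updates leads to a different problem.
Whether biological synapses use phase in this way is an empirical matter.

\section{Conclusion}

States that share one weight can store information in \emph{when} they are left, as
well as in which of them is occupied. This mechanism, a block register, and four upper
bounds together give:
\begin{itemize}
\item the memory frontier at every age and state count, up to constants
 (Theorem~\ref{thm:main});
\item a polynomial gap in each direction from the Lahiri--Ganguli envelope
 (Corollary~\ref{cor:envelope});
\item the order of the oldest detectable memory, which is $M^{3/2}\sqrt N$ in large
 populations (Corollary~\ref{cor:lifetime}).
\end{itemize}

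\newpage
\appendix

\section{Three Inequalities}\label{app:tools}

\subsection{Successive mean-preserving spreads}

For a random variable $X\ge0$, write $U_X(z)=\E(X-z)_+$ for $z\ge0$.

\begin{lemma}\label{lem:nested}
Let $X_0,\dots,X_n$ be nonnegative, finitely valued random variables of mean $1$.
Suppose that the functions $U_k=U_{X_k}$ satisfy $U_0\le U_1\le\dots\le U_n$. Then for
any $x_1,\dots,x_n\ge0$,
\begin{equation}
 \sum_{k=1}^n\bigl(U_k(x_k)-U_{k-1}(x_k)\bigr)
 ~\le~5\Bigl(\sum_{k=1}^n\sqrt{x_k}\Bigr)^{1/3}.
\end{equation}
\end{lemma}

\begin{proof}
Each $U_k$ is convex and piecewise linear, with $(1-z)_+\le U_k(z)\le1$. Almost
everywhere, $-U_k'(z)=\Pr(X_k>z)\le\min\{1,1/z\}$. The difference $D_k=U_k-U_{k-1}$ is
nonnegative, vanishes at $0$, and has compact support. Put
\[
 a_k=\int_0^\infty z^{-5/4}D_k\,dz,\qquad b_k=\int_0^\infty z^{3/4}(D_k')^2\,dz .
\]
Since $\sum_kD_k(z)\le\min\{z,1\}$, we have $\sum_ka_k\le\frac43+4=\frac{16}3$.

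Next, $(D_k')^2=(U_{k-1}')^2-(U_k')^2+2D_k'U_k'$. The measure $dU_k'$ is nonnegative,
so integration by parts gives
\[
 \int z^{3/4}D_k'U_k'\,dz
 =\frac34\int z^{-1/4}D_k\,|U_k'|\,dz-\int z^{3/4}D_k\,dU_k'~\le~\frac34\,a_k .
\]
Also $\int z^{3/4}(U_0')^2\,dz\le\int|U_0'|\,dz=1$. Telescoping now yields
$\sum_kb_k\le1+\frac32\cdot\frac{16}3=9$.

By the Cauchy--Schwarz inequality,
\[
 D_k(x)^{3/2}
 =\frac32\int_0^x z^{1/4}\bigl(z^{-5/8}D_k^{1/2}\bigr)\bigl(z^{3/8}D_k'\bigr)\,dz
 ~\le~\frac32\,x^{1/4}\sqrt{a_kb_k}.
\]
Thus $D_k(x_k)\le(\frac94\sqrt{x_k}\,a_kb_k)^{1/3}$. Sum over $k$ and apply H\"older's
inequality with three equal exponents. The resulting constant is
$(\frac94\cdot\frac{16}3\cdot9)^{1/3}=108^{1/3}<5$.
\end{proof}

\subsection{Currents across cuts}

The rows of $P_+-P_-$ sum to zero, and $\frac12|(P_+-P_-)_{ij}|\le P_{ij}$. For any
real vectors $f$ and $f^*$ it follows that
\begin{equation}\label{eq:basic}
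 |\nu f|~\le~\sum_{i,j}\mu_iP_{ij}\,|f_j-f^*_i| .
\end{equation}

\begin{lemma}\label{lem:cut}
Number the states so that $f_1\ge\dots\ge f_M$, and put
$J_k=-\sum_{i\le k}\mu_i(Qf)_i$. Then $|\nu f|\le2\sum_{k=1}^{M-1}J_k$.
\end{lemma}

\begin{proof}
By stationarity, the flow $\Phi_k=\sum_{i\le k<j}\mu_iP_{ij}$ equals the reverse flow
$\sum_{j\le k<i}\mu_iP_{ij}$. Taking $f^*=f$ in \eqref{eq:basic} therefore gives
$|\nu f|\le2\sum_k\Phi_k(f_k-f_{k+1})$. Using stationarity again,
\[
 J_k=\sum_{j\le k<i}\mu_iP_{ij}f_j-\sum_{i\le k<j}\mu_iP_{ij}f_j
 ~\ge~\Phi_k(f_k-f_{k+1}).\qedhere
\]
\end{proof}

To obtain \eqref{eq:area}, take $f=\int_0^tH_sw\,ds$. Then $-Qf=w-H_tw$ has $\mu$-mean
zero and absolute value at most $2$, so every $J_k$ is at most $1$.

\subsection{A speed limit in terms of the number of states}

For a matrix $A$, let $\norm A=\max_i\sum_j|A_{ij}|$.

\begin{lemma}\label{lem:speed}
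If $Q$ is an irreducible generator on $M\ge2$ states, then
$\norm{Qe^{tQ}}\le(M-1)/t$ for every $t>0$.
\end{lemma}

\begin{proof}
Let $p=p(t)$ be a row of $e^{tQ}$. It is positive for $t>0$. Put $u_j=\dot p_j/p_j$ and
$\mathcal I=\sum_jp_ju_j^2$, so that $\norm{\dot p}_1\le\sqrt{\mathcal I}$. For
$i\ne j$ let $\phi_{ij}=p_iQ_{ij}\ge0$. Both $p$ and $\dot p$ solve the forward
equation, so
\begin{align*}
 \mathcal I&=\sum_j\dot p_ju_j=\sum_{i\ne j}\phi_{ij}(u_j-u_i),\\
 \dot{\mathcal I}&=\sum_j(2u_j\ddot p_j-u_j^2\dot p_j)
 =\sum_{i\ne j}\phi_{ij}\bigl(2u_i(u_j-u_i)-u_j^2+u_i^2\bigr)\\
 &=-\sum_{i\ne j}\phi_{ij}(u_j-u_i)^2 .
\end{align*}
The flow $\phi$ has net inflow $\dot p_j$ at $j$. By flow decomposition it is a
nonnegative combination of directed cycles and simple directed paths, in which the paths
have total weight $\frac12\norm{\dot p}_1$. The cycles contribute zero to the formula
for $\mathcal I$, and each path has at most $M-1$ edges. Applying Cauchy--Schwarz to
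the edges of the paths gives
\[
 \mathcal I^2~\le~\tfrac12(M-1)\norm{\dot p}_1\,(-\dot{\mathcal I})
 ~\le~\tfrac12(M-1)\,\mathcal I^{1/2}\,(-\dot{\mathcal I}).
\]
If $\mathcal I(t)=0$ there is nothing to prove. Otherwise $\mathcal I>0$ on $(0,t]$,
because $\mathcal I$ is nonincreasing. On that interval the last display says that
$\mathcal I^{-1/2}$ has derivative at least $1/(M-1)$. Hence
$\sqrt{\mathcal I(t)}\le(M-1)/t$.
\end{proof}

\section{Upper-Bound Proofs}

The bounds are nondecreasing in $M$, and a one-state synapse has $\nu=0$. We may
therefore assume that there are exactly $M\ge2$ states.

\subsection{Proof of Theorem~\ref{thm:early}}\label{app:early}

Let $\Pi_t$ be a Poisson variable of mean $t$, so that $H_t=\E P^{\Pi_t}$.

\paragraph{The bound \eqref{eq:u1}.}
In the stationary sequence of updates, $\nu P^nw$ is the expected product of the
current weight and the sign of the update $n$ steps earlier. These signs are
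orthonormal, so $\sum_n(\nu P^nw)^2\le1$. By Cauchy--Schwarz,
$h(t)^2\le\max_n\Pr(\Pi_t=n)$. The maximum occurs at $n=\lfloor t\rfloor$ and is at
most $e^{-n}n^n/n!\le(2\pi n)^{-1/2}\le t^{-1/2}$. Optimize over $w$.

\paragraph{Set-up for the other bounds.}
For each final state $r$, put $\rho^r_n(i)=(P^n)_{ir}/\mu_r$. Then
$\rho^r_{n+1}=P\rho^r_n$, and
\begin{equation}\label{eq:means}
 \sum_i\mu_i\rho_n^r(i)=1,\qquad\sum_r\mu_r\rho_n^r(i)=1 .
\end{equation}
Let
\[
 v^r_{n,i}=\mu_i\sum_jP_{ij}\,\bigl|\rho^r_n(j)-\rho^r_{n+1}(i)\bigr| .
\]
The numbers $d_n=\norm{\nu P^n}_1=\sum_r\mu_r|\nu\rho_n^r|$ are nonincreasing. By
\eqref{eq:basic}, for every integer $L\ge1$,
\begin{equation}\label{eq:sumv}
 L\,d_{L-1}~\le~\sum_r\mu_r\sum_{n=0}^{L-1}\sum_iv^r_{n,i}.
\end{equation}

\paragraph{Spreading one state at a time.}
Fix $r$. Let $(S,S')$ be consecutive states of the stationary chain $P$. For
$0\le i\le M$ define
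\[
 X_{n,i}=\begin{cases}\rho^r_n(S'),&S\le i,\\ \rho^r_{n+1}(S),&S>i.\end{cases}
\]
These variables have mean $1$, and by Jensen's inequality
\[
 U_{X_{n,i}}(z)-U_{X_{n,i-1}}(z)
 =\mu_i\Bigl[\sum_jP_{ij}(\rho^r_n(j)-z)_+-(\rho^r_{n+1}(i)-z)_+\Bigr]\ge0 .
\]
At $z=\rho^r_{n+1}(i)$ this difference equals $v^r_{n,i}/2$. Moreover, $X_{n,M}$ has
the same law as $X_{n-1,0}$. We can thus concatenate the sequences for
$n=L-1,\dots,0$ and apply Lemma~\ref{lem:nested}. Evaluating the unwanted steps at
$z=0$ shows that, for any set $\mathcal A$ of pairs $(n,i)$ with $n<L$,
\begin{equation}\label{eq:subset}
 \sum_{(n,i)\in\mathcal A}v^r_{n,i}
 ~\le~10\Bigl(\sum_{(n,i)\in\mathcal A}\sqrt{\rho^r_{n+1}(i)}\Bigr)^{1/3}.
\end{equation}
Take all pairs and average over $r$ with weights $\mu_r$. Concavity, \eqref{eq:means}
and \eqref{eq:sumv} give
\begin{equation}\label{eq:d3}
 d_{L-1}~\le~10\,M^{1/3}L^{-2/3}.
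\end{equation}

\paragraph{Large and small values.}
Fix $R>0$. First apply \eqref{eq:subset} to the pairs with $\rho^r_{n+1}(i)>R$. For
these pairs $\sqrt\rho\le\rho/\sqrt R$, so they contribute at most
$10(ML/\sqrt R)^{1/3}$ to the right side of \eqref{eq:sumv}.

For the remaining pairs, define $\psi$ by $\psi(0)=\psi'(0)=0$ and
$\psi''(z)=\one_{z\le R}/(1+z)$. Then $0\le\psi(z)\le z\log(1+R)$. Fix $r$ and write
$Y_n=\rho^r_{n+1}(S)$ and $Y_n'=\rho^r_n(S')$. Since $\E[Y_n'\mid S]=Y_n$, Taylor's
formula gives
\[
 \E\psi(Y_n')-\E\psi(Y_n)~\ge~
 \E\left[\one_{Y_n\le R}\,\frac{(Y_n-Y_n')_+^2}{2(1+Y_n)}\right].
\]
Summed over $n<L$, the left side telescopes to at most $\log(1+R)$. As
$\E(1+Y_n)=2$, Cauchy--Schwarz yields
\[
 \sum_{(n,i):\,\rho^r_{n+1}(i)\le R}v^r_{n,i}
 =2\sum_{n<L}\E\bigl[\one_{Y_n\le R}(Y_n-Y_n')_+\bigr]~\le~4\sqrt{L\log(1+R)} .
\]
Combining the two contributions,
\begin{equation}\label{eq:d2}
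 d_{L-1}~\le~4\sqrt{\log(1+R)}\;L^{-1/2}+10\,(M/\sqrt R)^{1/3}L^{-2/3}.
\end{equation}

\paragraph{Return to continuous time.}
We have $\norm{\nu H_t}_1\le\E\,d_{\Pi_t}$. Since $\E(\Pi_t+1)^{-1}\le1/t$, concavity
gives $\E(\Pi_t+1)^{-\alpha}\le t^{-\alpha}$ for $0<\alpha\le1$. So \eqref{eq:d3}
implies \eqref{eq:u3}, and \eqref{eq:d2} with $R=M^2/t$ implies \eqref{eq:u2}.
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:late}}\label{app:late}

Now put $\rho_s^r(i)=(H_s)_{ir}/\mu_r$, which again satisfies \eqref{eq:means}. Let
\[
 U^r_s(z)=\sum_i\mu_i(\rho^r_s(i)-z)_+ .
\]
Jensen's inequality and stationarity show that $U_s^r(z)$ is nonincreasing in $s$.

Fix an integer $n\ge1$. Put $\delta=t/(2n)$ and $s_l=t/2+l\delta$ for $0\le l\le n$.
For $s\in\{s_1,\dots,s_n\}$ define the Taylor error
\[
 e_s^r=\sum_i\mu_i\bigl|\rho^r_{s-\delta}(i)-\rho^r_s(i)+\delta\,(Q\rho^r_s)(i)\bigr| .
\]
By Lemma~\ref{lem:speed}, $\norm{Q^2H_u}\le\norm{QH_{u/2}}^2\le(4M/t)^2$ for
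$u\ge t/2$. Therefore
\begin{equation}\label{eq:taylor}
 \sum_r\mu_re_s^r~\le~\norm{H_{s-\delta}-H_s+\delta QH_s}
 ~\le~\frac{\delta^2}2\Bigl(\frac{4M}t\Bigr)^2=\frac{2M^2}{n^2}.
\end{equation}

Fix $r$ and $s$, and order the states by decreasing $f=\rho_s^r$, as in
Lemma~\ref{lem:cut}. Then
\[
 U_s^r(f_k)=\sum_{i\le k}\mu_i(\rho^r_s(i)-f_k),\qquad
 U^r_{s-\delta}(f_k)\ge\sum_{i\le k}\mu_i(\rho^r_{s-\delta}(i)-f_k).
\]
Subtracting gives $\delta J_k\le U^r_{s-\delta}(f_k)-U^r_s(f_k)+e^r_s$. So
Lemma~\ref{lem:cut} implies
\begin{equation}\label{eq:onestep}
 \delta\,|\nu\rho_s^r|~\le~2\sum_i\bigl(U^r_{s-\delta}-U^r_s\bigr)\bigl(\rho^r_s(i)\bigr)
 +2Me^r_s .
\end{equation}
This inequality no longer refers to the ordering of the states.

For fixed $r$ and $i$, apply Lemma~\ref{lem:nested} to
$U^r_{s_n}\le\dots\le U^r_{s_0}$. Averaging over $r$ by concavity gives
\[
 \sum_r\mu_r\sum_{l=1}^n\bigl(U^r_{s_{l-1}}-U^r_{s_l}\bigr)\bigl(\rho^r_{s_l}(i)\bigr)
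 \le5\Bigl(\sum_{l=1}^n\sum_r\mu_r\sqrt{\rho^r_{s_l}(i)}\Bigr)^{1/3}\le5n^{1/3}.
\]
For $s\le t$ we have $\norm{\nu H_t}_1\le\norm{\nu H_s}_1=\sum_r\mu_r|\nu\rho^r_s|$.
Average \eqref{eq:onestep} over $r$, sum over $s=s_1,\dots,s_n$, and use
\eqref{eq:taylor}:
\[
 \frac t2\,\norm{\nu H_t}_1~\le~10Mn^{1/3}+\frac{4M^3}n .
\]
With $n=\lceil M^{3/2}\rceil\le2M^{3/2}$, the right side is at most $17M^{3/2}$.
\hfill$\square$

\section{Analysis of the Resonator}\label{app:szr}

We use the notation of Definition~\ref{def:szr} and \eqref{eq:eps}. Substitution in the
balance equations shows that the stationary distribution is
\begin{equation}\label{eq:stationary}
 \mu(z_j)=\frac{2(m-j)}{\Theta},\qquad\mu(y_l)=\frac1{q\Theta}.
\end{equation}

\subsection{The resonant mode}

\begin{lemma}\label{lem:eigen}
There are absolute constants $C_0$ and $\eps_1>0$ such that, whenever
$m^{-1/2}\le\eps\le\eps_1$, there is a complex eigenpair $Qg=\lambda g$ with
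\[
 |\lambda\Theta-2\pi\ii|\le C_0\eps^2\le\tfrac12,\qquad
 \norm g_\infty\le2,\qquad|\nu g|\ge\frac{\eps^2}{3m}.
\]
\end{lemma}

\begin{proof}
Assume $\eps\le1/32$. Write $\lambda=\zeta/\Theta$ with $|\zeta-2\pi\ii|\le1$. Then
$5\le|\zeta|\le8$, $\lambda\tau=\eps\zeta$ and $\lambda/q=(1-\eps)\zeta/m$.

\emph{Zero states.} Define polynomials in $\lambda$ by $g_{-1}=g_0=1$ and
\begin{equation}\label{eq:rec}
 g_{j+1}-g_j=2\lambda\sum_{k=0}^jg_k\qquad(0\le j<m).
\end{equation}
Then $\frac12(g_{j+1}+g_{j-1})-g_j=\lambda g_j$. So setting $g(z_j)=g_j$ for
$0\le j\le m$ satisfies the eigenvalue equation at every zero state.

Summing \eqref{eq:rec} gives $g_j=1+2\lambda\sum_{k=0}^{j-1}(j-k)g_k$. Hence
$G=\max_{0\le j\le m}|g_j|$ satisfies $G\le1+|\lambda|\tau G$. Since
$|\lambda|\tau\le8\eps\le\frac14$, we obtain in turn
\begin{equation}\label{eq:gj}
 G\le2,\qquad|g_j-1|\le16\eps\le\tfrac12,\qquad|g_m-1-\eps\zeta|\le128\eps^2 .
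\end{equation}

\emph{Active states.} The eigenvalue equation at $y_l$ is
$g(y_{l+1})=(1+\lambda/q)g(y_l)$. Set $g(y_l)=g_m(1+\lambda/q)^l$ for $0\le l<m$. As
$y_m=z_0$, the vector $g$ is an eigenvector exactly when the polynomial
\[
 \chi(\zeta)=g_m\Bigl(1+\frac{(1-\eps)\zeta}m\Bigr)^m
\]
equals $1$. By \eqref{eq:gj}, the first factor is $e^{\eps\zeta}+O(\eps^2)$. The second
is $e^{(1-\eps)\zeta}+O(1/m)$, and $1/m\le\eps^2$. Thus
$|\chi(\zeta)-e^\zeta|\le C_1\eps^2$ on the disc $|\zeta-2\pi\ii|\le1$, for an absolute
constant $C_1>0$.

Put $C_0=4C_1$, and choose $\eps_1\le1/32$ with $C_0\eps_1^2\le\frac12$. On the circle
$|\zeta-2\pi\ii|=C_0\eps^2$ we have $|e^\zeta-1|\ge\frac12C_0\eps^2>C_1\eps^2$. By
Rouch\'e's theorem, $\chi-1$ has a zero inside this circle. Fix that zero. The numbers
$|g(y_l)|$ form a geometric progression from $|g_m|\le2$ to $1$, so
$\norm g_\infty\le2$.

\emph{Signal.} The matrices $P_+$ and $P_-$ agree on the active states. By
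\eqref{eq:stationary} and \eqref{eq:rec},
\[
 \nu g=\frac12\sum_{j=0}^{m-1}\mu(z_j)(g_{j+1}-g_{j-1})
 =\frac{2\lambda}\Theta\sum_{j=0}^{m-1}(m-j)
  \Bigl(\sum_{k=0}^jg_k+\sum_{k=0}^{j-1}g_k\Bigr).
\]
Every $g_k$ has real part at least $\frac12$, and
$\sum_{j<m}(m-j)(2j+1)=\sum_{k=1}^mk^2\ge m^3/3$. Since $\Theta\le2m^2/\eps$,
\[
 |\nu g|~\ge~\frac{|\zeta|\,m^3}{3\Theta^2}~\ge~\frac{5\eps^2}{12m}
 ~\ge~\frac{\eps^2}{3m}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:szr}}

Let $Z$ and $Y$ be the sets of zero states and active states. Put $t_0=m^2/\eps^3$, so
that $m^2/\eps\le\Theta\le t_0$. Lemma~\ref{lem:eigen} gives
\begin{equation}\label{eq:mode}
 |e^{\lambda t_0}\nu g|\ge\frac{e^{-C_0}\eps^2}{3m},\qquad
 |e^{-\lambda s}|\le2\quad(0\le s\le\Theta).
\end{equation}
The first inequality already bounds $\norm{\nu H_{t_0}}_1$ from below. It remains to
read the signal from the active states alone.

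Define $u(z_j)=(1-\eps)(\tau-j(j+1))$ and $u(y_l)=\eps l/q$. These formulas respect the
conventions $z_{-1}=z_0$, $z_m=y_0$ and $y_m=z_0$. They give $Qu=\eps-\one_Z$ and
$0\le u\le\tau$. Consequently, at every state,
\[
 \int_0^\Theta H_s\one_Z\,ds=\eps\Theta+u-H_\Theta u~\le~2\eps\Theta .
\]
It follows that $v=\Theta^{-1}\int_0^\Theta e^{-\lambda s}H_s(g\one_Z)\,ds$ satisfies
$\norm v_\infty\le8\eps$. Since $H_sg=e^{\lambda s}g$,
\begin{equation}\label{eq:average}
 \frac1\Theta\int_0^\Theta e^{-\lambda s}\,\nu H_{t_0+s}(g\one_Y)\,ds
 ~=~e^{\lambda t_0}\nu g-\nu H_{t_0}v .
\end{equation}
By \eqref{eq:u3}, $\norm{\nu H_{t_0}}_1\le10(2m/t_0^2)^{1/3}\le13\eps^2/m$. The last
term of \eqref{eq:average} therefore has modulus at most $104\eps^3/m$.

Take $\eps_0=\min\{\eps_1,e^{-C_0}/624\}$. By \eqref{eq:mode}, the right side of
\eqref{eq:average} has modulus at least $e^{-C_0}\eps^2/(6m)$. So for some
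$t'\in[t_0,2t_0]$,
\[
 \sum_{l=0}^{m-1}\bigl|(\nu H_{t'})(y_l)\bigr|~\ge~\frac{e^{-C_0}\eps^2}{24m}.
\]
Give $y_l$ the weight $+1$ if $(\nu H_{t'})(y_l)\ge0$, and $-1$ otherwise. The left side
is then $h(t')$. Since $t\ge2t_0$, we may slow the synapse by $\eta=t'/t\le1$. The slowed
curve has, at age $t$, the value
\[
 \eta\,h(t')~\ge~\frac{t_0}t\cdot\frac{e^{-C_0}\eps^2}{24m}
 ~=~\frac{e^{-C_0}}{24}\cdot\frac m{\eps t}.
\]
This proves the theorem. \hfill$\square$

\section{Analysis of the Block Register}\label{app:register}

\begin{proof}[Proof of Proposition~\ref{prop:register}]
Since $t/K\ge2$, we have $2m+1\le5\sqrt{t/K}$. The number of states is therefore
$K(2m+1)2^K\le5\cdot3^K\sqrt t$. The state with $a=p=0$ and $b=(1,\dots,1)$ can be
reached from every state by ticks alone, so Assumption~\ref{ass:ergodic} holds.

In the stationary chain, $a$ is a simple random walk stopped at $\pm m$, driven by the
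non-ticks since the last shift. That shift occurred at one of the last $K$ ticks, and
the tick labels are independent of the signs. Hence $\E a^2\le K/q=t/K\le m^2/2$, and so
$\Pr(|a|<m)\ge\frac12$.

Condition on the state $(a,p,b)$ just before the tagged update, and on the times and
tick labels of that update and all later ones. If the tagged update is a tick, or if
$|a|=m$, its sign $\xi$ has no effect. Otherwise, the only bit of the register that
$\xi$ affects is the one inserted at the next shift. The stopped walk is a martingale,
so that bit has conditional mean $(a+\xi)/m$ given $\xi$. It occupies position $K$ at
time $t$ exactly when $K$ shifts occur in $(0,t]$.

The number $\Pi$ of ticks in $(0,t]$ is Poisson with mean $qt=K^2$ and is independent
of $(a,p)$. We conclude that
\[
 h(t)=\frac{1-q}m\,\Pr\bigl(|a|<m,\ K^2\le p+\Pi<K^2+K\bigr).
\]
For each $p$ there are $K$ admissible values of $\Pi$, all within distance $K$ of $K^2$.
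By Stirling's formula, each has probability at least $c/K$. Since $q\le\frac12$, it
follows that $h(t)\ge c/m\ge c\sqrt{K/t}$.
\end{proof}

\section{Combining the Bounds}\label{app:assembly}

Let $B=B(M,t)$ denote the minimum in \eqref{eq:main}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorems~\ref{thm:early} and~\ref{thm:late} give $F\le CB$.

For the lower bound, the two-state synapse that copies the latest sign has
$h(t)=e^{-t}$. Since $B\le1$, this settles $1\le t\le2$. Assume from now on that
$t\ge2$.

\emph{Case $M\ge15\sqrt t$.} Apply Proposition~\ref{prop:register} with
\[
 K=\Bigl\lfloor\min\bigl\{\sqrt{t/2},\ \log_3\bigl(M/(5\sqrt t)\bigr)\bigr\}\Bigr\rfloor\ge1 .
\]
The register has at most $M$ states, and $K\ge c\min\{\sqrt t,\log(2+M^2/t)\}$. Thus
$F\ge c\sqrt{K/t}\ge cB$.

\emph{Case $M<15\sqrt t$.} We first note that
\begin{equation}\label{eq:baseline}
 F(M,t)\ge cM/t .
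\end{equation}
If $M^2\ge450$, this follows from \eqref{eq:slow} and
Proposition~\ref{prop:register}, used with $K=1$ at age $M^2/225$. If $M^2<450$, it
follows from \eqref{eq:slow} and $F(2,1)\ge1/e$.

Now let $m=\lfloor M/2\rfloor$ and choose $\eps$ by \eqref{eq:choice}. Then
$\eps\ge m^{-1/2}$, $t\ge2m^2/\eps^3$, and
\[
 \frac m{\eps t}=\min\Bigl\{\frac{m^{3/2}}t,\ \Bigl(\frac m{2t^2}\Bigr)^{1/3}\Bigr\}\ge cB .
\]
If $\eps\le\eps_0$, Theorem~\ref{thm:szr} gives $F\ge cm/(\eps t)$. If $\eps>\eps_0$,
the same bound follows from \eqref{eq:baseline}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lifetime}]
Since $\sqrt8\,F(2,1)>1$, we have $t_*\ge1$, so only ages covered by
Theorem~\ref{thm:main} matter. For $A\ge1$, multiplying $t$ by $A$ divides each of the
four terms of $B$ by at least $A^{1/4}$. The constants in Theorem~\ref{thm:main}
therefore affect $t_*$ only by a constant factor. It remains to find the age at which
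each term has order $N^{-1/2}$.

For the first, third and fourth terms these ages are $N^2$, $M^{1/2}N^{3/4}$ and
$M^{3/2}N^{1/2}$. For the second term it is $N\ell$, where $x=M^2/N$ and
$\ell=\log(2+x)$, because $\log(2+x/\ell)\asymp\ell$ for all $x>0$. The smallest of the
four ages gives \eqref{eq:lifetime}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{aldous} D.~Aldous and L.~Shepp. The least variable phase type distribution is
Erlang. \emph{Stochastic Models} 3 (1987), 467--473.

\bibitem{bennafusi} M.~K. Benna and S.~Fusi. Computational principles of synaptic
memory consolidation. \emph{Nature Neuroscience} 19 (2016), 1697--1706.

\bibitem{bgz} M.~Braverman, S.~Garg and O.~Zamir. Tight space complexity of the coin
problem. \emph{FOCS} 2021; ECCC TR21-083.

\bibitem{brry} M.~Braverman, A.~Rao, R.~Raz and A.~Yehudayoff. Pseudorandom generators
for regular branching programs. \emph{SIAM Journal on Computing} 43 (2014), 973--986.

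\bibitem{dd} N.~Dmitriev and E.~Dynkin. On characteristic roots of stochastic matrices.
\emph{Izv.\ Akad.\ Nauk SSSR Ser.\ Mat.} 10 (1946), 167--184.

\bibitem{fusi} S.~Fusi. Memory capacity of neural network models. arXiv:2108.07839,
2021.

\bibitem{fusiabbott} S.~Fusi and L.~F. Abbott. Limits on the memory storage capacity of
bounded synapses. \emph{Nature Neuroscience} 10 (2007), 485--493.

\bibitem{cascade} S.~Fusi, P.~J. Drew and L.~F. Abbott. Cascade models of synaptically
stored memories. \emph{Neuron} 45 (2005), 599--611.

\bibitem{ghs} S.~Ganguli, D.~Huh and H.~Sompolinsky. Memory traces in dynamical
systems. \emph{PNAS} 105 (2008), 18970--18975.

\bibitem{ito} S.~Ito and A.~Dechant. Stochastic time evolution, information geometry,
and the Cram\'er--Rao bound. \emph{Physical Review X} 10 (2020), 021056.

\bibitem{lg} S.~Lahiri and S.~Ganguli. A memory frontier for complex synapses.
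\emph{Advances in Neural Information Processing Systems} 26 (2013), 1034--1042.

\bibitem{neyman} A.~Neyman. The maximal variation of martingales of probabilities and
repeated games with incomplete information. \emph{Journal of Theoretical Probability}
26 (2013), 557--567.

\bibitem{szt} J.~Uhlmann. The fourth state: Signed-Zero Ternary for stable LLM
quantization (and more). arXiv preprint, August 2025.

\bibitem{recall} \emph{What exact recall costs, and what it misses.} arXiv:2612.13325,
2026.

\bibitem{zenke} F.~Zenke and A.~Laborieux. Theories of synaptic memory consolidation
and intelligent plasticity for continual learning. arXiv:2405.16922, 2024.

\end{thebibliography}

\end{document}
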